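# MAXIMUM PRINCIPLE FOR WEAKLY CONTROLLED STEADY VISCOUS FLOWS: SUFFICIENCY ON REGULAR BRANCHES FOR MOST TARGETS OF ANY SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Velocity tracking for the stationary Navier–Stokes system is studied with pointwise control constraints and a possibly nonconvex control cost. Suppose that the uncontrolled flow is unique and nondegenerate, and that the control changes the force by at most a small amount $\varepsilon$. Then the maximum principle is sufficient for global optimality for all targets outside a set of Gaussian measure $O(\varepsilon)$, uniformly in the amplitude of the target. Any nondegenerate centred Gaussian law can be used if the control acts away from the wall. For controls acting up to the wall we construct a suitable law, and in three dimensions we then measure $\varepsilon$ in $L^p$, $p>3$. Exceptional targets do occur: the largest balls they can fill have radius of exact order $\varepsilon$ times their distance from the uncontrolled flow. If there are several uncontrolled flows, all nondegenerate, the results hold on each branch separately.

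**Keywords:** Navier–Stokes equations, optimal control, relaxation, maximum principle, sufficiency, large targets, Gaussian measures.

## Introduction

Optimal control of a steady viscous flow is a nonconvex problem, so a control that satisfies the maximum principle need not be optimal. Málek and Roubíček [14, Proposition 4] proved that it is optimal when both the driving force and the desired velocity (the target) are small relative to the viscosity. They did so by showing that the relaxed cost is then convex.

The later global results known to us also rest on smallness of the Reynolds number [18], of the adjoint state ([1], for semilinear equations), or of the data relative to the control cost ([2], for second grade fluids). Second-order conditions give local optimality [7, 12, 21]. For suitable large targets, nonlinear tracking problems can have several minimizers [9, 15]. Generic perturbations make the global minimizer unique [10, 19], but this does not exclude other solutions of the maximum principle. Polyak's convexity principle [16] requires the controls to range over a small Hilbert ball and does not cover pointwise constraints.

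Our goal is to remove the smallness of the target from the theorem of [14], as far as this is possible, while keeping its general control costs and constraints. We write the force as a fixed part $f_0$ plus a controlled part bounded by a function $a$. Only $a$ has to be small. The force $f_0$ and the viscosity may be of any size, provided the uncontrolled flow $u_0$ is unique and nondegenerate. For a target $u_{\rm d}=u_{\rm c}+RX$ with a Gaussian field $X$, the main result (Proposition 2) reads

$$\mathbb P\big(\text{the maximum principle has a non-optimal solution}\big)\le C\|a\|_{L^p}\Big(1+\frac{\|u_{\rm c}-u_0\|_{L^q}}{R}\Big).$$

Here $q$ exceeds the dimension, and $C$ does not depend on the centre $u_{\rm c}$, the amplitude $R$, the control cost or the control constraints. If the control acts in a fixed compact subset of the domain, then $p=2$ and $X$ is any nondegenerate centred Gaussian field. Otherwise $X$ contains an explicit boundary-layer term, and $p>q>3$ is needed in three dimensions.

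It follows that every target $u_{\rm c}$ lies within $C\|a\|_{L^p}\|u_{\rm c}-u_0\|_{L^q}$ of one for which the principle is sufficient. This distance is sharp (Proposition 3). For the classical problem with a quadratic cost and a ball constraint, with controls acting away from the wall, no randomness is needed. Each target profile in an open dense set is then allowed with every amplitude, once the control bound is below a threshold depending on the profile (Proposition 4).

The relaxation and the increment formula come from [14], but convexity of the cost is not used. We bound second differences of the optimal value as a function of the target. Splicing controls converts this bound into growth of the Hamiltonian, and the growth is strong enough to exclude every other extremal velocity. The duality between smoothness and growth is classical [3]. Quantitative isolation of minimizers by random perturbation is familiar from discrete optimization [5], and quadratic growth in $L^1$ from bang-bang control [8].

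Section 1 states the problem, and Section 2 describes its relaxation and the branches of states. Section 3 treats the maximum principle and targets close to $u_0$. Section 4 proves the main result. Section 5 contains the sharpness example and the case of a ball constraint.

## 1. AN OPTIMAL-CONTROL PROBLEM

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded $C^2$-domain, and let $\mu>0$. The problem is

$$(\mathcal P)\qquad\begin{cases}\text{Minimize}&\displaystyle\int_\Omega\tfrac12|u-u_{\rm d}|^2+\hat h(x,z(x))\,\mathrm dx\\ \text{subject to}&(u\cdot\nabla)u-\mu\Delta u+\nabla\pi=\hat f(\cdot,z),\quad\operatorname{div}u=0\ \text{ in }\Omega,\\ &u=0\ \text{ on }\partial\Omega,\\ &z\in L^\kappa(\Omega;\mathbb R^m),\quad z(x)\in S(x)\ \text{ a.e.}\end{cases}$$

We write $\|\cdot\|_s$ for the $L^s$-norm and $(\cdot,\cdot)$ for the $L^2$-product. The space $V$ consists of the divergence-free fields in $W_0^{1,2}(\Omega;\mathbb R^n)$, $H$ is its closure in $L^2$, and $D^s:=V\cap W^{2,s}$. Further, $e(w):=\frac12(\nabla w+\nabla w^\top)$, $d(x):=\operatorname{dist}(x,\partial\Omega)$, and $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis.

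The functions $\hat h$ and $\hat f$ are Carathéodory. The mapping $S$ is measurable, closed-valued and has a selection in $L^\kappa$, where $1\le\kappa<\infty$. For a.a. $x$ and all $s\in S(x)$ we assume

$$c_0|s|^\kappa-a_1(x)\le\hat h(x,s)\le c_1|s|^\kappa+a_1(x),\tag{1.1a}$$

$$|\hat f(x,s)-f_0(x)|\le a(x),\tag{1.1b}$$

where $c_0,c_1>0$, $a_1\in L^1$ and $f_0,a\in L^2$. Targets belong to $L^q(\Omega;\mathbb R^n)$ for a fixed $q\in(n,\infty)$. The setting of [14, Section 3] corresponds to $f_0=0$.

A *state* for a force $F\in L^2$ is a field $u\in V$ such that

$$\mu(\nabla u,\nabla\varphi)-(e(\varphi)u,u)=(F,\varphi)\qquad\forall\varphi\in V.\tag{1.2}$$

This is the usual weak formulation, because $((u\cdot\nabla)u,\varphi)=-(e(\varphi)u,u)$. Its linearization at $y$ is the form

$$\ell_y(v,\varphi):=\mu(\nabla v,\nabla\varphi)-2(e(\varphi)y,v).\tag{1.3}$$

Throughout the paper $f_0$ is assumed to be *regular*. This means that each of its states $u_0$ is nondegenerate:

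$$v\in V,\quad\ell_{u_0}(v,\varphi)=0\ \ \forall\varphi\in V\qquad\Longrightarrow\qquad v=0.\tag{1.4}$$

We use two standard facts [13, 20]. First, the Stokes solution operator $\mathcal S$, defined by $\mu(\nabla\mathcal Sg,\nabla\varphi)=(g,\varphi)$ for $\varphi\in V$, is bounded from $L^s$ to $D^s$ for $2\le s<\infty$. Second, every $F\in L^2$ has a state, and the states of forces bounded in $L^2$ are bounded in $D^2$.

Constants $C$, $c$, $\varepsilon_0$ and the like may depend on $\Omega,\mu,f_0,q$. They do not depend on $\hat h,\hat f,S,a$ or the target, unless this is stated.

**Remark 1.** For every $\mu>0$ the regular forces form an open dense set [11]. The force $f_0=0$ is regular and has exactly one state. The same holds for every force satisfying the smallness condition (3.5) of [14].

## 2. RELAXED PROBLEM

Let $\mathcal Y$ be the set of weakly measurable families $\nu=\{\nu_x\}_{x\in\Omega}$ of probability measures with $\operatorname{supp}\nu_x\subset S(x)$ and $\int_\Omega\int|s|^\kappa\nu_x(\mathrm ds)\,\mathrm dx<\infty$. Put

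$$F_\nu(x):=\int\hat f(x,s)\,\nu_x(\mathrm ds),\qquad c_\nu(x):=\int\hat h(x,s)\,\nu_x(\mathrm ds).$$

Then $|F_\nu-f_0|\le a$. Ordinary controls correspond to Dirac measures. The relaxed problem is

$$(\mathcal{RP})\qquad\begin{cases}\text{Minimize}&J(\nu,u):=\frac12\|u-u_{\rm d}\|_2^2+\int_\Omega c_\nu\,\mathrm dx\\ \text{subject to}&\nu\in\mathcal Y,\quad u\text{ is a state for }F_\nu.\end{cases}$$

The set $\mathcal Y$ is convex. It is also closed under *splicing*: if $\nu,\tilde\nu\in\mathcal Y$ and $E\subset\Omega$ is measurable, then the family $\nu^E$ equal to $\tilde\nu$ on $E$ and to $\nu$ elsewhere belongs to $\mathcal Y$.

We need the compactness and lower semicontinuity theorem for Young measures [4, 17] in the following form. If $\nu^k\in\mathcal Y$ and $\int_\Omega c_{\nu^k}$ is bounded above, then there is $\nu\in\mathcal Y$ such that, along a subsequence,

$$F_{\nu^k}\rightharpoonup F_\nu\ \text{ in }L^2,\qquad\int_\Omega c_\nu\le\liminf_{k\to\infty}\int_\Omega c_{\nu^k}.\tag{2.1}$$

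**Lemma 1.** *The force $f_0$ has a finite number $N$ of states. There is $\varepsilon_0>0$ such that every $F$ with $\|F-f_0\|_2\le\varepsilon_0$ has exactly $N$ states. For each state $u_0$ of $f_0$, one of them, denoted by $u(F)$, satisfies*

$$\|u(F)-u_0\|_{W^{2,2}}\le C\|F-f_0\|_2.\tag{2.2}$$

*The $N$ closed balls $\mathcal B\subset D^2$ with centres $u_0$ and radius $C\varepsilon_0$ are disjoint. If $F_k\rightharpoonup F$ in $L^2$, then $u(F_k)\to u(F)$ in $L^2$.*

*For $y\in\mathcal B$ and $g\in L^2$ there is a unique $A_yg\in V$ with $\ell_y(v,A_yg)=(g,v)$ for all $v\in V$. Moreover,*

$$\|A_yg\|_{W^{2,s}}\le C\|g\|_s\qquad(s=2\text{ or }s=q),\tag{2.3}$$

$$A_yg-A_{u_0}g=2A_y\big(e(A_{u_0}g)(y-u_0)\big).\tag{2.4}$$

*Proof.* Equation (1.2) reads $u+\mathcal S((u\cdot\nabla)u)=\mathcal SF$. The left-hand side is a smooth mapping of $D^2$ into itself. At a state of $f_0$ its derivative is the identity plus a compact operator. It is injective by (1.4), hence invertible.

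Let $F_k\to f_0$ in $L^2$, and let $u_k$ be states for $F_k$. They are bounded in $D^2$, so $(u_k\cdot\nabla)u_k$ converges in $L^2$ along a subsequence. By the equation, this subsequence of $u_k$ converges in $D^2$ to a state of $f_0$. Thus the states of $f_0$ form a compact discrete set, and all states of nearby forces are close to this set. The inverse function theorem gives the number of states and (2.2). The balls are disjoint for small $\varepsilon_0$.

If $F_k\rightharpoonup F$, every weak cluster point of $u(F_k)$ in $D^2$ is a state for $F$ lying in $\mathcal B$. It therefore equals $u(F)$, which gives the asserted continuity.

The equation for $w=A_yg$ is $w-2\mathcal S(e(w)y)=\mathcal Sg$. Since $y\in L^\infty$, every solution in $V$ belongs to $D^2$, and the operator on the left is the identity plus a compact operator on $D^s$. For $y=u_0$ it is injective, by (1.4) and the Fredholm alternative for $\ell_{u_0}$ on $V$. Hence it is invertible, uniformly for $y$ close to $u_0$ in $L^\infty$. This proves (2.3) after decreasing $\varepsilon_0$. Subtracting the equations for $y$ and $u_0$ gives (2.4). ∎

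From now on $\|a\|_2\le\varepsilon_0$; we shall decrease $\varepsilon_0$ finitely many times. The admissible pairs of $(\mathcal{RP})$ split into $N$ *branches* $\{(\nu,u(F_\nu));\ \nu\in\mathcal Y\}$. We fix one state $u_0$ and work on its branch. If $N=1$, this branch is the whole admissible set.

Put $\alpha:=3/4$ if $n=2$ and $\alpha:=1/2$ if $n=3$. The imbedding $W^{2,2}\subset C^{0,\alpha}(\bar\Omega)$ gives

$$|y(x)|\le C\,d(x)^\alpha\|y\|_{W^{2,2}}\qquad\forall y\in D^2.\tag{2.5}$$

The next estimate is a weighted form of a known duality argument, cf. [12, Proposition 2.6].

**Lemma 2.** *Let $u=u(F)$, $\tilde u=u(\tilde F)$, $v:=\tilde u-u$ and $y:=(u+\tilde u)/2$. Then*

$$\ell_y(v,\varphi)=(\tilde F-F,\varphi)\quad\forall\varphi\in V,\qquad(g,v)=(\tilde F-F,A_yg)\quad\forall g\in L^2,\tag{2.6}$$

$$\|v\|_2\le C\int_\Omega d^\alpha|\tilde F-F|\,\mathrm dx.\tag{2.7}$$

*Proof.* Subtract the two equations (1.2) and use the symmetry of $e(\varphi)$. This gives the first identity, and the choice $\varphi=A_yg$ gives the second. For (2.7), take $g=v$ and apply (2.5) and (2.3) to $A_yv$. ∎

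## 3. MAXIMUM PRINCIPLE

The adjoint state of a pair $(\nu,u)$ is $w:=A_u(u_{\rm d}-u)$. This is equation (3.3) of [14]. The Hamiltonian is $\mathcal H_w(x,s):=w(x)\cdot\hat f(x,s)-\hat h(x,s)$. We call $(\nu,u)$ an *extremal* if it satisfies the maximum principle

$$\int\mathcal H_w(x,s)\,\nu_x(\mathrm ds)=\sup_{s\in S(x)}\mathcal H_w(x,s)\qquad\text{for a.a. }x\in\Omega.\tag{3.1}$$

For $\tilde\nu\in\mathcal Y$ and measurable $E\subset\Omega$, put

$$G_E(\tilde\nu):=\int_E\big[(w\cdot F_\nu-c_\nu)-(w\cdot F_{\tilde\nu}-c_{\tilde\nu})\big]\,\mathrm dx.$$

At an extremal the integrand is nonnegative. By measurable selection, (3.1) is equivalent to $G_\Omega\ge0$ on $\mathcal Y$, and also to the integral principle (3.12) of [14].

**Remark 2.** The relaxation in [14] also admits generalized Young functionals. By (2.1), such a functional has the same force as some $\nu\in\mathcal Y$ of no larger cost. If it satisfies the integral maximum principle, then so does $\nu$, and the two costs coincide. Our sufficiency statements therefore apply to that relaxation too.

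The following increment formula is [14, Lemma 3]. We include its short proof.

**Lemma 3.** *For two pairs on the branch, with $v:=\tilde u-u$ and $w$ the adjoint state of $(\nu,u)$,*

$$J(\tilde\nu,\tilde u)-J(\nu,u)=G_\Omega(\tilde\nu)+\tfrac12\|v\|_2^2-(e(w)v,v).\tag{3.2}$$

*Proof.* The left-hand side equals $\int_\Omega(c_{\tilde\nu}-c_\nu)-(u_{\rm d}-u,v)+\frac12\|v\|_2^2$. By (2.6),

$$(u_{\rm d}-u,v)=\ell_u(v,w)=\ell_y(v,w)+(e(w)v,v)=(F_{\tilde\nu}-F_\nu,w)+(e(w)v,v).\qquad∎$$

We call a target *good* for the branch if every extremal $(\nu,u)$ on the branch satisfies

$$J(\tilde\nu,\tilde u)\ge J(\nu,u)+\tfrac14\|\tilde u-u\|_2^2\qquad\text{for all }(\tilde\nu,\tilde u)\text{ on the branch}.\tag{3.3}$$

For a good target, the maximum principle is thus sufficient for optimality on the branch, and it determines the velocity uniquely.

**Proposition 1.** *For every target, $J$ attains its minimum on the branch, and every minimizer is an extremal. There is $\rho>0$ such that all targets with $\|u_{\rm d}-u_0\|_q\le\rho$ are good.*

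*Proof.* Existence follows from (2.1) and Lemma 1. By (2.2), (2.3) and $W^{2,q}\subset C^1(\bar\Omega)$, every adjoint state on the branch satisfies

$$\|e(w)\|_\infty\le C_1\big(\|u_{\rm d}-u_0\|_q+\|a\|_2\big).\tag{3.4}$$

Let $\nu$ be a minimizer and compare it with $\nu+t(\tilde\nu-\nu)$. Then (3.2) and (2.7) give $0\le tG_\Omega(\tilde\nu)+O(t^2)$ as $t\searrow0$. Hence $G_\Omega\ge0$.

Put $\rho:=1/(8C_1)$ and arrange $\varepsilon_0\le\rho$. If $\|u_{\rm d}-u_0\|_q\le\rho$, then $\|e(w)\|_\infty\le1/4$, and (3.2) implies (3.3). ∎

For $f_0=0$, Proposition 1 is the theorem of [14] up to the values of the smallness constants. For all remaining targets, (3.4) gives

$$\tfrac12+\|e(w)\|_\infty\le M(u_{\rm d}):=6C_1\|u_{\rm d}-u_0\|_q\qquad\text{if }\|u_{\rm d}-u_0\|_q>\rho.\tag{3.5}$$

The quadratic part of (3.2) may now be negative, and it has to be dominated by $G_\Omega$.

## 4. SUFFICIENCY FOR TARGETS OF ANY SIZE

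Let $X_0$ be a centred Gaussian random element of $L^q(\Omega;\mathbb R^n)$; see [6] for the basic facts used below. We assume that $X_0$ is *nondegenerate*: $(X_0,v)$ has positive variance for every $v\in H\setminus\{0\}$.

For controls acting up to the wall we add a boundary-layer term. Put

$$r_k:=2^{-k},\qquad\theta_k:=\tfrac12(k+1)^{-2}\qquad(k\ge0),$$

so that $\sum_k\theta_k<1$. For $k\ge1$ let $\omega_k:=\{r_k\le d<2r_k\}$. Choose $\chi_k\in C_c^\infty(\{r_k/2<d<4r_k\})$ equal to $1$ near $\omega_k$, with $|\nabla^t\chi_k|\le Cr_k^{-t}$ for $t\le3$. For each $l\in\{1,\dots,n\}$ fix an index $i\ne l$. For $\vartheta\in\{0,\pi/2\}$ set

$$\phi:=\partial_i\psi\,\mathbf e_l-\partial_l\psi\,\mathbf e_i,\qquad\psi:=r_k\chi_k\sin(x_i/r_k+\vartheta).$$

This defines $2n$ divergence-free test fields $\phi_{kj}$. On $\omega_k$ they equal $\cos(x_i/r_k+\vartheta)\mathbf e_l$, and their supports have measure at most $Cr_k$. Hence

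$$\sum_j|\phi_{kj}(x)\cdot\xi|\ge|\xi|\qquad(x\in\omega_k,\ \xi\in\mathbb R^n),\tag{4.1}$$

$$\|\nabla^t\phi_{kj}\|_s\le Cr_k^{1/s-t}\qquad(t=0,1,2,\ \ 1\le s<\infty).\tag{4.2}$$

We consider two cases.

**(A)** The function $a$ vanishes outside a fixed compact set $K\subset\Omega$. We take $p=2$ and $X:=X_0$.

**(B)** The support of $a$ is arbitrary. If $n=2$, we take $p=2$. If $n=3$, we assume $a\in L^p$ with $q<p\le6$. With standard normal variables $\tau_{kj}$, independent of each other and of $X_0$, we take

$$X:=X_0+\sum_{k\ge1}\sum_{j=1}^{2n}\theta_k\,r_k^{2-1/q}\,\tau_{kj}\,\Delta\phi_{kj}.\tag{4.3}$$

By (4.2), the series converges absolutely in $L^q$ almost surely, and $\mathbb E\|X\|_q<\infty$. It does not depend on $\mu$, on $f_0$ or on the control data. Any exponents $p,q>3$ can be lowered so that $3<q<p\le6$.

In this section the constants, including $\varepsilon_0$, may also depend on $p$, $K$ and the law of $X$. The first lemma provides target directions that detect a change of the force.

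**Lemma 4.** *In both cases there are an index set $I\subset\{0,1,2,\dots\}$ and disjoint sets $\omega_k$, $k\in I$, such that $a=0$ outside their union and $d\le Cr_k$ on $\omega_k$. For each $k\in I$ there are at most $2n$ fields $g_{kj}\in L^q$ with the following properties.*

1. *Given $\nu,\tilde\nu\in\mathcal Y$ and $k\in I$, there are $j$ and a measurable $E\subset\omega_k$ such that*
$$\big|\big(g_{kj},u(F_{\nu^E})-u(F_\nu)\big)\big|\ge\frac1{8n}\int_{\omega_k}|F_{\tilde\nu}-F_\nu|\,\mathrm dx.$$
2. *Every state $u$ on the branch satisfies $|(g_{kj},u-u_0)|\le C\|a\|_p\,r_k^{1-1/p}$.*
3. *For each $k,j$ we can write $X=X'+\sigma_{kj}\tau g_{kj}$, where $\tau$ is standard normal and independent of $X'$, and*
$$\sigma_{kj}\ge c\,\theta_kr_k^{2-1/q},\qquad\sigma_{kj}\|g_{kj}\|_q\le C.$$

*Proof.* Consider two relaxed controls whose forces differ by a field $\delta F$ vanishing outside $\omega_k$. Let $v$ and $y$ be as in Lemma 2. We shall arrange that

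$$|(g_{kj},v)-(\phi_{kj},\delta F)|\le\frac1{8n}\|\delta F\|_1,\tag{4.4}$$

with fields $\phi_{kj}$ satisfying (4.1), also for $k=0$.

*The boundary layers in case (B).* Put $g_{kj}:=-\mu\Delta\phi_{kj}$. By (2.6),

$$(g_{kj},v)-(\phi_{kj},\delta F)=2(e(\phi_{kj})y,v).$$

By (2.5) and (4.2), $\|e(\phi_{kj})y\|_2\le Cr_k^{\alpha-1/2}$. By (2.7), $\|v\|_2\le Cr_k^\alpha\|\delta F\|_1$. Since $2\alpha>1/2$, (4.4) holds for all $k$ larger than some fixed $k_0$.

The state equations give

$$(g_{kj},u-u_0)=\big(F_\nu-f_0-(u\cdot\nabla)u+(u_0\cdot\nabla)u_0,\ \phi_{kj}\big).$$

The first factor has $L^p$-norm at most $C\|a\|_p$, by (2.2) and $W^{2,2}\subset W^{1,6}\cap L^\infty$. Property 2 follows from (4.2). Property 3 follows from (4.2) and (4.3), with $\sigma_{kj}=\theta_kr_k^{2-1/q}/\mu$ and $\tau=-\tau_{kj}$.

*The interior.* In case (A) put $\omega_0:=K$ and $I:=\{0\}$. In case (B) put $\omega_0:=\{d\ge r_{k_0}\}$ and $I:=\{0\}\cup\{k>k_0\}$. Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\omega_0$. For $j=1,\dots,n$ and some $i\ne j$, set

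$$\phi_{0j}:=\partial_i(\chi x_i)\,\mathbf e_j-\partial_j(\chi x_i)\,\mathbf e_i.$$

These fields are divergence-free and equal $\mathbf e_j$ near $\omega_0$, so they satisfy (4.1). For any divergence-free test field $\phi$ we have

$$A_{u_0}\phi^\sharp=\phi,\qquad\text{where }\phi^\sharp:=-\mu\Delta\phi-2e(\phi)u_0\in L^\infty.\tag{4.5}$$

Consider the linear space $\mathcal G:=\{\mathbb E[(X_0,h)X_0];\ h\in H\}\subset L^q$. If $h\in H$ is orthogonal to $\mathcal G$, then $\mathbb E(X_0,h)^2=0$, so $h=0$. Thus the projection of $\mathcal G$ onto $H$ is dense in $H$. The field $A_{u_0}g$ depends only on the projection of $g$. By (2.3) and (4.5), we can therefore fix nonzero $g_{0j}\in\mathcal G$ with

$$\|A_{u_0}g_{0j}-\phi_{0j}\|_\infty\le\frac1{16n}.$$

For small $\varepsilon_0$, (2.2)–(2.4) give $\|A_yg_{0j}-\phi_{0j}\|_\infty\le1/(8n)$. Now (2.6) yields (4.4) for $k=0$. Property 2 follows from (2.2).

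Let $g=\mathbb E[(X_0,h)X_0]\ne0$, let $s^2$ be the variance of $(X_0,h)$, and put $\tau:=(X_0,h)/s$. Then $X_0-\tau g/s$ and $\tau$ are jointly Gaussian and uncorrelated, hence independent. So every nonzero $g\in\mathcal G$ admits a decomposition $X=X'+\sigma\tau g$ with $\sigma=1/s$. This gives property 3 for the finitely many fields $g_{0j}$.

*Property 1.* Let $D:=\int_{\omega_k}|F_{\tilde\nu}-F_\nu|$. By (4.1), some $j$ satisfies $\int_{\omega_k}|\phi_{kj}\cdot(F_{\tilde\nu}-F_\nu)|\ge D/(2n)$. Split $\omega_k$ according to the sign of $\phi_{kj}\cdot(F_{\tilde\nu}-F_\nu)$. One of the two parts, call it $E$, satisfies

$$\Big|\int_E\phi_{kj}\cdot(F_{\tilde\nu}-F_\nu)\,\mathrm dx\Big|\ge\frac D{4n}.$$

Apply (4.4) to $\nu$ and $\nu^E$. ∎

Next we study the optimal value. Let $\mathcal A$ be either the branch or the whole admissible set. For $b,g\in L^q$ define

$$\Psi(b):=\sup_{(\nu,u)\in\mathcal A}\Big[(b,u)-\tfrac12\|u\|_2^2-\int_\Omega c_\nu\Big],$$

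$$\Lambda_g(b):=\sup_{t\ne0}\frac{\Psi(b+tg)+\Psi(b-tg)-2\Psi(b)}{t^2}.$$

Thus $\Psi(b)=\frac12\|b\|_2^2-\min_{\mathcal A}J$ for the target $b$. The states are bounded, so $\Psi$ is convex and Lipschitz. Consequently $\Lambda_g$ is lower semicontinuous, and in particular Borel measurable.

**Lemma 5.** (i) *Let $(\nu,u)$ minimize $J$ on $\mathcal A$ for the target $b$, and let $\Lambda_g(b)<\infty$. Then every $(\tilde\nu,\tilde u)\in\mathcal A$ satisfies*

$$(g,\tilde u-u)^2\le4\Lambda_g(b)\,\big(J(\tilde\nu,\tilde u)-J(\nu,u)\big).\tag{4.6}$$

(ii) *Let $X=X'+\sigma\tau g$, where $\sigma>0$ and $\tau$ is standard normal and independent of $X'$. Suppose that $|(g,u-u_0)|\le\beta$ on $\mathcal A$. Let $b=u_{\rm c}+RX$ with $u_{\rm c}\in L^q$ and $R>0$. Then $\Lambda_g(b)<\infty$ almost surely, and for every $\lambda>0$*

$$\mathbb P\big(\Lambda_g(b)\|b-u_0\|_q>\lambda\big)\le\frac{C\beta}{\lambda\sigma}\Big(\frac{\|u_{\rm c}-u_0\|_q}R+\mathbb E\|X\|_q+\sigma\|g\|_q\Big)\tag{4.7}$$

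*with an absolute constant $C$.*

*Proof.* (i) Let $\delta J$ be the difference of the costs in (4.6). By the definition of $\Psi$,

$$\Psi(b+tg)\ge\Psi(b)-\delta J+t(g,\tilde u),\qquad\Psi(b-tg)\ge\Psi(b)-t(g,u).$$

Adding these inequalities gives $\Lambda_g(b)t^2-t(g,\tilde u-u)+\delta J\ge0$ for all real $t$. This implies (4.6).

(ii) Condition on $X'$ and put $b':=u_{\rm c}+RX'$. The convex function $\psi(t):=\Psi(b'+tg)$ has all its slopes in an interval of length $2\beta$. Hence $\psi''$ is a nonnegative measure of mass at most $2\beta$. For $h>0$,

$$\psi(t+h)+\psi(t-h)-2\psi(t)\le h\,\psi''\big((t-h,t+h)\big).$$

So $\Lambda_g(b'+tg)$ is at most twice the Hardy–Littlewood maximal function of $\psi''$ at $t$. The weak-type inequality for that function gives

$$\big|\{t\in\mathbb R;\ \Lambda_g(b'+tg)>\lambda'\}\big|\le C\beta/\lambda'\qquad(\lambda'>0).\tag{4.8}$$

In particular, $\Lambda_g(b)$ is finite almost surely.

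We have $b=b'+tg$ with $t=R\sigma\tau$. On the range $i\le|\tau|<i+1$, the density of $t$ is at most $\exp(-i^2/2)/(R\sigma)$, and

$$\|b-u_0\|_q\le\|b'-u_0\|_q+(i+1)R\sigma\|g\|_q.$$

By (4.8), the conditional probability of the event in (4.7) is at most

$$\sum_{i\ge0}\frac{\exp(-i^2/2)}{R\sigma}\,\frac{C\beta}{\lambda}\Big(\|b'-u_0\|_q+(i+1)R\sigma\|g\|_q\Big).$$

Sum over $i$, take the expectation, and use $\mathbb E\|X'\|_q\le\mathbb E\|X\|_q+\sigma\|g\|_q$. ∎

The next lemma is deterministic. It turns information about the minimum into information about all extremals.

**Lemma 6.** *Let $\mathcal A$ be the branch. There is a constant $K_0$ such that a target $b$ with $\|b-u_0\|_q>\rho$ is good whenever*

$$\Lambda_{g_{kj}}(b)\,M(b)\le\frac{\theta_k}{K_0\,r_k^{2\alpha}}\qquad\text{for all }k\in I\text{ and all }j.\tag{4.9}$$

*Proof.* Write $M=M(b)$. Let $(\nu,u)$ minimize $J$ on the branch. It is an extremal by Proposition 1. Let $(\tilde\nu,\tilde u)$ be any pair on the branch, and put $v:=\tilde u-u$ and $D_k:=\int_{\omega_k}|F_{\tilde\nu}-F_\nu|$. By (2.7), there is $C_2$ such that

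$$\|v\|_2\le\sum_{k\in I}t_k,\qquad\text{where }t_k:=C_2r_k^\alpha D_k.$$

We take $K_0:=1024\,n^2C_2^2$.

Fix $k\in I$, choose $j$ and $E$ by property 1 of Lemma 4, and let $u^E:=u(F_{\nu^E})$. The same estimate gives $\|u^E-u\|_2\le t_k$. The integrand of $G$ is nonnegative, so

$$G_\Omega(\nu^E)=G_E(\tilde\nu)\le G_{\omega_k}(\tilde\nu).$$

Apply (4.6) to $(\nu^E,u^E)$, and then use (3.2) and (3.5):

$$\frac{D_k^2}{64n^2}\le(g_{kj},u^E-u)^2\le4\Lambda_{g_{kj}}(b)\big(G_{\omega_k}(\tilde\nu)+Mt_k^2\big).$$

By (4.9) and the choice of $K_0$, this gives $G_{\omega_k}(\tilde\nu)+Mt_k^2\ge4Mt_k^2/\theta_k$. As $\theta_k\le1$, we obtain $G_{\omega_k}(\tilde\nu)\ge3Mt_k^2/\theta_k$. Summation and the Cauchy–Schwarz inequality yield

$$G_\Omega(\tilde\nu)\ge3M\sum_k\frac{t_k^2}{\theta_k}\ge3M\Big(\sum_kt_k\Big)^2\ge3M\|v\|_2^2.$$

Using (3.2) and (3.5) again, we arrive at

$$J(\tilde\nu,\tilde u)-J(\nu,u)\ge2M\|v\|_2^2.\tag{4.10}$$

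Now suppose that $(\tilde\nu,\tilde u)$ is an extremal. Formula (3.2), based at this pair and its own adjoint state, gives

$$J(\nu,u)-J(\tilde\nu,\tilde u)\ge-M\|v\|_2^2.$$

Together with (4.10), this forces $v=0$ and equality of the two costs. Thus every extremal has the velocity and the cost of the minimizer. Since $M\ge1/2$, (4.10) implies (3.3) for every extremal. ∎

We can now prove the main result.

**Proposition 2.** *Let $f_0$ be regular, let (1.1) hold, and consider case (A) or (B). There are $\varepsilon_0,C>0$, independent of $\hat h,\hat f,S,a$, such that the following holds whenever $\|a\|_2\le\varepsilon_0$. For every $u_{\rm c}\in L^q$ and $R>0$, the target $u_{\rm d}=u_{\rm c}+RX$ is good for the branch of $u_0$ outside an event of probability at most*

$$C\|a\|_p\Big(1+\frac{\|u_{\rm c}-u_0\|_q}R\Big).\tag{4.11}$$

*Moreover:*

1. *If $N=1$, then outside this event the maximum principle is necessary and sufficient for global optimality in $(\mathcal{RP})$. In particular, every ordinary control satisfying it solves $(\mathcal P)$.*
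2. *If $N\ge2$, then outside the union of the $N$ events there are exactly $N$ extremal velocities, and each extremal is optimal on its own branch. Almost surely, some extremal is not globally optimal.*

*Proof.* By Proposition 1 and Lemma 6, a target $b$ that is not good satisfies

$$\Lambda_{g_{kj}}(b)\|b-u_0\|_q>\frac{\theta_k}{6C_1K_0r_k^{2\alpha}}$$

for some $k,j$. Apply (4.7), using properties 2 and 3 of Lemma 4. The union of these events has probability at most

$$C\|a\|_p\Big(1+\frac{\|u_{\rm c}-u_0\|_q}R\Big)\sum_{k\in I}\theta_k^{-2}\,r_k^{\,2\alpha-1-1/p+1/q}.$$

In case (A) the sum has one term. In case (B) the exponent of $r_k$ equals $1/q$ if $n=2$, and $1/q-1/p$ if $n=3$. It is positive, so the sum converges. This proves (4.11).

Assertion 1 and the first sentence of assertion 2 now follow from Proposition 1 and (3.3).

For the last sentence, let $\mathcal A$ be the whole admissible set. Choose countably many nonzero $g\in\mathcal G$ that separate the points of $H$. By Lemma 5(ii), almost surely $\Lambda_g(u_{\rm d})<\infty$ for all of them. By (4.6), all global minimizers then have the same velocity. On the other hand, every branch carries an extremal, and velocities on different branches are distinct. ∎

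In the setting of [14] the dependence on the viscosity is explicit.

**Corollary 1.** *Let $f_0=0$, and consider case (A) or (B). There are $\varepsilon_1,C>0$, independent of $\mu$, with the following property. If $\|a\|_2\le\varepsilon_1\mu^2$, then the maximum principle is sufficient for global optimality for the target $u_{\rm c}+RX$ outside an event of probability at most*

$$C\,\frac{\|a\|_p}{\mu^2}\Big(1+\frac{\|u_{\rm c}\|_q}R\Big).$$

*Proof.* Divide $u$, $u_{\rm c}$ and $R$ by $\mu$, and divide $\hat f$ and $\hat h$ by $\mu^2$. The viscosity becomes $1$, the adjoint state is unchanged, and the cost and the Hamiltonian are divided by $\mu^2$. Apply Proposition 2 with $u_0=0$ and $N=1$. ∎

The next consequence involves no measure.

**Corollary 2.** *In case (A) or (B), let $\|a\|_p$ be sufficiently small. Then for every $u_{\rm c}\in L^q$ there is a target $u_{\rm d}$, good for the branch of $u_0$, such that*

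$$\|u_{\rm d}-u_{\rm c}\|_q\le C\|a\|_p\|u_{\rm c}-u_0\|_q.\tag{4.12}$$

*Proof.* If $a=0$ or $u_{\rm c}=u_0$, then $u_{\rm c}$ itself is good, by (3.2) or Proposition 1 respectively. Otherwise let $C$ be the constant in (4.11), assume $C\|a\|_p\le1/8$, and put $R:=8C\|a\|_p\|u_{\rm c}-u_0\|_q$. Then (4.11) is at most $1/4$. Since $\|X\|_q\le2\,\mathbb E\|X\|_q$ with probability at least $1/2$, some realization of $u_{\rm c}+RX$ has both required properties. ∎

**Remark 3.** In case (A), the proof of (4.11) uses only the $n$ directions $g_{0j}$. The bound therefore also holds for the $n$-dimensional Gaussian field $X=\sum_{j=1}^n\tau_j\phi_{0j}^\sharp$, with independent standard normal $\tau_j$ and $g_{0j}=\phi_{0j}^\sharp$.

## 5. THE EXCEPTIONAL TARGETS

However weak the control is, exceptional targets cannot be excluded in general. The following example also shows that (4.12) has the right order. It works on every branch of every regular force.

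**Proposition 3.** *Let $\omega$ be an open ball with $\bar\omega\subset\Omega$. There are $c,\varepsilon_2,L_0>0$, depending also on $\omega$, with the following property. For all $0<\varepsilon\le\varepsilon_2$ and $L\ge L_0$ there are data satisfying (1.1) with $a=\varepsilon\mathbf 1_\omega$, and a field $u_{\rm c}$ with $cL\le\|u_{\rm c}-u_0\|_q\le L/c$, such that for every target with*

$$\|u_{\rm d}-u_{\rm c}\|_q<c\,\varepsilon L$$

*some ordinary control is an extremal but is not optimal on the branch.*

*Proof. Step 1: a direction of negative curvature.* Regard $A:=A_{u_0}$ as a compact operator in $L^2$, with adjoint $A^*$. Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $\omega$, and $\varphi\in C_c^\infty(\omega)$ with $\|\partial_2\varphi\|_2>\|\partial_1\varphi\|_2$. Put

$$W:=\partial_2(\chi x_1x_2)\,\mathbf e_1-\partial_1(\chi x_1x_2)\,\mathbf e_2,\qquad U:=\partial_2\varphi\,\mathbf e_1-\partial_1\varphi\,\mathbf e_2.$$

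Then $(e(W)U,U)=\|\partial_2\varphi\|_2^2-\|\partial_1\varphi\|_2^2>0$. Moreover $U=A^*\xi_0$, where

$$\xi_0:=-\mu\Delta U+(u_0\cdot\nabla)U+(U\cdot\nabla)u_0\in L^2$$

vanishes outside $\omega$.

The operator $T:=A\,e(W)A^*$ is compact and self-adjoint in $L^2$, and it is bounded from $L^2$ to $L^\infty$. Since $(T\xi_0,\xi_0)>0$, the operator $\mathbf 1_\omega T\mathbf 1_\omega$ has an eigenvalue $\lambda>0$. A corresponding eigenfunction $\zeta$ is bounded and vanishes outside $\omega$. Normalize it by $\|\zeta\|_\infty=1$.

Let $\xi:=\zeta\mathbf 1_{\{|\zeta|>\delta\}}$. Then

$$\xi\cdot T\xi=\lambda\,\xi\cdot\zeta-\xi\cdot T(\zeta-\xi)\ge|\xi|\,\delta\Big(\lambda-C\,|\{0<|\zeta|\le\delta\}|^{1/2}\Big).$$

The measure on the right tends to zero with $\delta$. We fix $\delta$ so small that $\xi\ne0$ and, for some $c_2>0$,

$$\xi\cdot T\xi\ge c_2|\xi|\qquad\text{a.e. in }\Omega.\tag{5.1}$$

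*Step 2: two extremals.* Take

$$S(x):=\{-1,1\},\qquad\hat f(x,s):=f_0(x)+\varepsilon s\,\xi(x),\qquad\hat h(x,s):=\varepsilon Ls\,W(x)\cdot\xi(x).$$

The Hamiltonian is $\mathcal H_w=w\cdot f_0+\varepsilon s\,\xi\cdot(w-LW)$. Let $u_\pm$ be the states of the controls $z\equiv\pm1$ on the branch. By (2.6) and (2.2)–(2.4),

$$u_\pm=u_0\pm\varepsilon A^*\xi+O(\varepsilon^2)\qquad\text{in }L^2.\tag{5.2}$$

By (2.4) and (4.5), it follows that

$$A_{u_\pm}W^\sharp=W+2A_{u_\pm}\big(e(W)(u_\pm-u_0)\big)=W\pm2\varepsilon T\xi+O(\varepsilon^2)\qquad\text{in }L^\infty.$$

Put $b_0:=u_0+LW^\sharp$. For a target $b$, the adjoint states $w_\pm=A_{u_\pm}(b-u_\pm)$ thus satisfy

$$\|w_\pm-LW\mp2\varepsilon LT\xi\|_\infty\le C\big(\varepsilon+\varepsilon^2L+\|b-b_0\|_q\big).$$

The right-hand side is at most $c_2\varepsilon L$ if $L\ge L_0$, $\varepsilon\le\varepsilon_2$ and $\|b-b_0\|_q<c_3\varepsilon L$, for suitable $L_0,\varepsilon_2,c_3$. Then (5.1) gives $\pm\xi\cdot(w_\pm-LW)\ge0$. Hence both controls are extremals for every target in this ball.

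*Step 3: their costs differ.* By (5.1), $A^*\xi\ne0$, so (5.2) gives $u_+\ne u_-$ for small $\varepsilon_2$. The difference of the two costs is therefore a nonconstant continuous affine function of $b$. The ball of Step 2 contains an open ball of one third of its radius that misses the zero set of this function. On the smaller ball, one of the two extremals is not optimal. Its centre $u_{\rm c}$ satisfies $\|u_{\rm c}-u_0\|_q=L\|W^\sharp\|_q+O(\varepsilon L)$, and $W^\sharp\ne0$ by (4.5). ∎

For the classical quadratic cost with a ball constraint, whole rays of targets are free of exceptions. Fix a compact set $K\subset\Omega$. For $\gamma\ge0$ and $\varepsilon>0$, consider the data

$$\hat f(x,s)=f_0(x)+s,\qquad\hat h(x,s)=\frac\gamma2|s|^2,\qquad S(x)=\{s\in\mathbb R^n;\ |s|\le\varepsilon\mathbf 1_K(x)\}.\tag{5.3}$$

**Proposition 4.** *There is an open dense set $\mathcal O\subset L^q$ with the following property. For each $g\in\mathcal O$ there is $\varepsilon_g>0$ such that, for the data (5.3) with $\varepsilon\le\varepsilon_g$ and any $\gamma\ge0$, all the targets $u_0+Rg$, $R\ge0$, are good for the branch of $u_0$.*

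*Proof.* Let $\mathcal O$ consist of those $g$ for which $\phi:=A_{u_0}g\in C^1(\bar\Omega)$ satisfies $|\phi|+|\det\nabla\phi|>0$ on $K$. This set is open by (2.3). Take the fields $\phi_{0j}$ from the proof of Lemma 4, with $\omega_0=K$. Replacing $g$ by $g-\sum_jy_j\phi_{0j}^\sharp$ replaces $\phi$ by $\phi-y$ near $K$. By Sard's theorem, almost every $y\in\mathbb R^n$ is a regular value of $\phi$. Hence $\mathcal O$ is dense.

Fix $g\in\mathcal O$; constants may now depend on $g$ and $K$. We claim that

$$\int_K|\psi|^{-1}\,\mathrm dx\le C\tag{5.4}$$

for all $\psi$ in a $C^1$-neighbourhood of $\phi$. Indeed, $K$ is covered by finitely many closed balls on each of which, uniformly in such $\psi$, either $|\psi|\ge c$ or $|\psi(x)-\psi(x')|\ge c|x-x'|$. In the second case, let $x'$ minimize $|\psi|$ on the ball. Then $|\psi(x)|\ge\frac c2|x-x'|$, and (5.4) follows because $n\ge2$.

By Proposition 1, we may assume $R\|g\|_q>\rho$. Let $(\nu,u)$ be an extremal. By (2.2)–(2.4), its adjoint state satisfies $\|w/R-\phi\|_{C^1}\le C\varepsilon$, uniformly in $R$. For small $\varepsilon$ we obtain

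$$\int_K|w|^{-1}\,\mathrm dx\le C/R,\qquad\|e(w)\|_\infty\le CR.$$

In particular, $w\ne0$ a.e. in $K$. At such points put $\lambda:=\max(\gamma,|w|/\varepsilon)$ and $z:=w/\lambda$. Then $|z|\le\varepsilon$, with equality if $\lambda>\gamma$. For $|s|\le\varepsilon$,

$$\mathcal H_w(x,z)-\mathcal H_w(x,s)=\frac\lambda2|s-z|^2+\frac{\lambda-\gamma}2\big(|z|^2-|s|^2\big)\ge\frac{|w|}{2\varepsilon}|s-z|^2.$$

So $\nu_x$ is the Dirac measure at $z(x)$. For any pair $(\tilde\nu,\tilde u)$ on the branch, the Jensen and Cauchy–Schwarz inequalities and (2.7) give

$$G_\Omega(\tilde\nu)\ge\frac1{2\varepsilon}\int_K|w|\,|F_{\tilde\nu}-F_\nu|^2\,\mathrm dx\ge\frac{cR}\varepsilon\|F_{\tilde\nu}-F_\nu\|_1^2\ge\frac{cR}\varepsilon\|\tilde u-u\|_2^2.$$

For $\varepsilon$ below a threshold independent of $R$ and $\gamma$, the right-hand side is at least $\|e(w)\|_\infty\|\tilde u-u\|_2^2$. Then (3.2) implies (3.3). ∎

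**Remark 4.** In Proposition 3, the target $u_{\rm c}+RX$ is exceptional with probability at least $1/2$ when $R$ is a sufficiently small fixed multiple of $\varepsilon L$. The scale $R\sim\|a\|_p\|u_{\rm c}-u_0\|_q$ in (4.11) is therefore sharp. Proposition 2 also shows that uniqueness of the uncontrolled flow cannot be omitted from the global statement. We do not claim that the linear rate in $\|a\|_p$ is optimal for a fixed law centred at $u_0$, or that $p>3$ is necessary in case (B). For $f_0\ne0$, the admissible size of $a$ depends on $\mu$ and $f_0$.
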